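\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\loss}{loss}
\newcommand{\adim}[1]{\operatorname{adim}_{\textup{FS}}^{#1}}
\newcommand{\aDim}[1]{\operatorname{aDim}_{\textup{FS}}^{#1}}
\newcommand{\odim}[1]{\operatorname{odim}_{\textup{FS}}^{#1}}
\newcommand{\oDim}[1]{\operatorname{oDim}_{\textup{FS}}^{#1}}

\title{The Cost of a Union for Adaptive Multi-Head Finite-State Gamblers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $h$-head finite-state predimension of a set of binary sequences measures how well one finite-state gambler with $h-1$ trailing heads can bet on every member of the set. Cruz, Glashausser, Li, and Lutz (2026) allowed the trailing heads to move adaptively and asked whether the resulting predimensions are stable under unions. We show that stability fails for every $h\geq 2$, and we determine the extent of the failure. For all positive integers $t_1,\ldots,t_k$, we construct sets $X_1,\ldots,X_k$ such that $X_i$ has adaptive strong predimension 0 with $t_i$ trailing heads, while their union has adaptive predimension 1 with fewer than $t_1+\cdots+t_k$ trailing heads. Both the gap and the head count are optimal. More generally, teams of gamblers with prescribed numbers of heads can always replace teams with other prescribed numbers exactly when a bin-packing condition holds. We also characterize the values that adaptive predimensions can jointly take on the unions of finitely many sets. Finally, we prove the same lower bound for unions of sets of normal sequences whose oblivious (ordinary, rather than strong) predimensions are 0.
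\end{abstract}

\section{Introduction}

This paper determines how many heads an adaptive finite-state gambler needs, in the worst case, to do the work of several other such gamblers. The answer is that it needs all of their trailing heads.

Finite-state dimension, due to Dai, Lathrop, Lutz, and Mayordomo~\cite{DLLM04}, and its strong counterpart, due to Athreya, Hitchcock, Lutz, and Mayordomo~\cite{AHLM07}, describe how quickly a finite-state gambler can win money on all sequences in a set. Like classical fractal dimensions, they are \emph{stable}: the dimension of $X\cup Y$ is the larger of the dimensions of $X$ and $Y$.

Huang, Li, Lutz, and Lutz~\cite{mhfsd} gave the gambler trailing heads that reread the sequence on an \emph{oblivious} (data-independent) schedule, and they found that stability is lost when the number $h\geq 2$ of heads is fixed. This is why they speak of \emph{predimensions}. Their example is a pair of sequences. Each has oblivious $h$-head strong predimension at most $1-1/p_{h+1}$, where $p_{h+1}$ is the $(h+1)$st prime, and the pair has oblivious $h$-head predimension 1. One additional head repairs this example. In the other direction, they showed that an $h_1$-head gambler and an $h_2$-head gambler can always be combined using $h_1+h_2-1$ heads.

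Cruz, Glashausser, Li, and Lutz~\cite{amhfsg} introduced \emph{adaptive} gamblers, whose head movements may depend on the data. They separated the two models and proved a head hierarchy in the spirit of Yao and Rivest~\cite{YR78}. Cruz, Glashausser, and Lutz~\cite{onehead} later showed that one adaptive trailing head can outperform any number of oblivious ones. These results concern individual sequences, and~\cite{amhfsg} asks whether adaptive predimensions are stable under unions. There are reasons to think they might be. The separation in~\cite{amhfsg} works by having one head serve at two relative positions in turn. Moreover, no finite set can be a counterexample, since an adaptive gambler can tell from a prefix which sequence it is reading.

Our first main result, Theorem~\ref{thm:lb}, answers the question negatively. For each $h\geq 2$, it gives two sets of binary sequences with adaptive $h$-head strong predimension 0 whose union has adaptive $(2h-2)$-head predimension 1. These sets are countable and compact and meet in a single point, whereas stability does hold for disjoint compact sets. The theorem also covers unions of many sets and teams of gamblers. Teams with $b_1,\ldots,b_m$ trailing heads can always replace teams with $t_1,\ldots,t_k$ trailing heads if and only if items of sizes $t_i$ fit into bins of capacities $b_j$. For instance, two gamblers with three trailing heads each cannot always replace three gamblers with two each.

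Our second main result, Theorem~\ref{thm:char}, shows that the combining bound is the only nontrivial law for unions. Any assignment of values to all unions of $k$ sets and all numbers of heads is realized by adaptive predimensions, provided that it is monotone, vanishes on the empty union, and respects that bound.

Our third main result, Theorem~\ref{thm:olb}, gives the same lower bound against adaptive gamblers when the parts consist of normal sequences and have \emph{oblivious} predimension 0. Here the upper bound on the parts is for ordinary predimension, not strong predimension. In particular, the head count $h_1+h_2-1$ of~\cite{mhfsd} is optimal, even if the combined gambler may be adaptive.

As in~\cite{mhfsd,amhfsg}, our sequences obey parity rules that are useless to a gambler who lacks one of the relevant bits. To make almost every bit predictable, we use tensor products of recurrences that generalize Ledrappier's three-dot system~\cite{Led78}. To overcome adaptivity, we choose the rules while watching the gambler, relying on the fact that a trailing head can never reduce its distance from the leading head. The statements are analogous to the non-union theorem of Blum and Blum~\cite{BB75} and the team hierarchy of Smith~\cite{Smi82} in inductive inference, where reacting to the learner is also the basic method.

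Section~\ref{sec:gamblers} recalls the model, and Section~\ref{sec:prelim} gives two general lemmas about gamblers. Section~\ref{sec:ub} contains the upper bounds for unions, and Section~\ref{sec:rules} defines our parity rules. The three main results are proved in Sections~\ref{sec:lb},~\ref{sec:char}, and~\ref{sec:olb}, and Section~\ref{sec:conc} lists some remaining questions.

\section{Multi-Head Finite-State Gamblers and Predimensions}\label{sec:gamblers}

\subsection{Notation}

All strings and sequences are binary and indexed from 0, and $S[m..n]=S[m]\cdots S[n]$. Logarithms are base 2, and $[k]=\{1,\ldots,k\}$. Intervals of positions or indices contain only integers. We identify $\{0,1\}^B$ with the vector space $\F_2^B$.

\subsection{Adaptive and Oblivious Gamblers}

We use the model of~\cite{amhfsg}, with alphabet $\{0,1\}$ and initial capital 1.

\begin{definition}[\cite{amhfsg}]
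An \emph{adaptive $h$-head finite-state gambler} consists of a finite state set $Q$, an initial state $q_0$, a transition function $\delta:Q\times\{0,1\}^h\to Q\times\{0,1\}^{h-1}$, and a betting function $\beta$ that assigns to each state a rational probability distribution on $\{0,1\}$.
\end{definition}

On input $S$, the leading head is at position $n$ at time $n$, and trailing head $j\in[h-1]$ is at position $\pi_j(n)$, where $\pi_j(0)=0$ and
\[(q_{n+1},\mu)=\delta\big(q_n,S[\pi_1(n)],\ldots,S[\pi_{h-1}(n)],S[n]\big),\qquad \pi_j(n+1)=\pi_j(n)+\mu_j.\]
The gambler is \emph{oblivious} if $\mu$ is determined by a component of the state that evolves independently of the input. Gamblers are adaptive unless stated otherwise. The \emph{lag} of head $j$ at time $n$ is $n-\pi_j(n)$.

\begin{observation}\label{obs:lag}
The state and head positions at time $n$ are determined by $S[0..n-1]$. The position and the lag of each head are nondecreasing in $n$.
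\end{observation}

\subsection{Predimensions of Sets}

When $S$ is understood, the \emph{loss} of a gambler $G$ on an interval $I$ is
\[\loss_G(I)=-\sum_{n\in I}\log\beta(q_n)(S[n])\in[0,\infty].\]
The $s$-gale of $G$ takes the value $2^{sn-\loss_G([0,n))}$ on $S[0..n-1]$. It \emph{succeeds} on $S$ if these values are unbounded, and it \emph{succeeds strongly} if they tend to infinity. We pass from sequences to sets as in~\cite{mhfsd}.

\begin{definition}
For $X\subseteq\{0,1\}^\omega$, the \emph{adaptive $h$-head finite-state predimension} $\adim{(h)}(X)$ is the infimum of all $s\geq 0$ such that the $s$-gale of some adaptive $h$-head gambler succeeds on every $S\in X$. Requiring strong success defines the \emph{strong predimension} $\aDim{(h)}(X)$. Restricting to oblivious gamblers defines $\odim{(h)}(X)$ and $\oDim{(h)}(X)$.
\end{definition}

Let $r^-_G(S)$ and $r^+_G(S)$ be the limit inferior and limit superior of $\loss_G([0,n))/n$. Directly from the definition, with $\sup\emptyset=0$,
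\[\adim{(h)}(X)=\inf_G\sup_{S\in X}r^-_G(S)\quad\text{and}\quad\aDim{(h)}(X)=\inf_G\sup_{S\in X}r^+_G(S),\]
and likewise in the oblivious case. All four quantities lie in $[0,1]$, are monotone in $X$, and are nonincreasing in $h$. The smallest of the four is $\adim{(h)}(X)$. We usually count trailing heads, so the superscript $(t+1)$ will appear often.

\section{Preliminaries on Loss}\label{sec:prelim}

\subsection{Mixing Gamblers}

Given $W\geq 1$, a \emph{window} is an interval $[aW,(a+1)W)$ with $a\in\N$. The following is a standard averaging construction.

\begin{lemma}\label{lem:mix}
For all gamblers $G_1,\ldots,G_E$ and all $W\geq 1$, there is a gambler $H$, their \emph{$W$-mixture}, such that on every input and every initial segment $I$ of a window,
\[\loss_H(I)\leq\log E+\min_j\loss_{G_j}(I).\]
The trailing heads of $H$ are those of $G_1,\ldots,G_E$, where heads that move identically on all inputs are counted once. If every $G_j$ is oblivious, then so is $H$.
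\end{lemma}

\begin{proof}
The gambler $H$ runs every $G_j$. It also stores the time modulo $W$ and, for each $j$, the product $w_j$ of the probabilities that $G_j$ has assigned to the bits seen so far in the current window. These products take finitely many rational values. The bet of $H$ is the average of the bets of the $G_j$, weighted by the $w_j$, or is uniform if all weights vanish. The product of its probabilities over $I$ telescopes to $\frac1E\sum_j2^{-\loss_{G_j}(I)}$.
\end{proof}

Let $U$ be the one-head gambler that always bets uniformly. A \emph{predictor} is a gambler that always puts probability 1 on a single bit. If $H$ is the $W$-mixture of $U$ and $E-1$ predictors, call a window \emph{bad} when each of the predictors errs somewhere in it. Then
\begin{equation}\label{eq:bad}
\loss_H([0,n))\leq\lceil n/W\rceil\log E+\big|\{n'<n\mid n'\text{ lies in a bad window}\}\big|.
\end{equation}

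\subsection{Using Independence to Bound Loss}

The \emph{view} of trailing head $j$ for an interval $[n,n+B)$ is the string
\[S\big[\pi_j(n)..\min\{\pi_j(n)+B,n\}-1\big].\]
It contains every bit before position $n$ that the head can read during the interval. For a state $q$, a tuple of strings $u=(u_1,\ldots,u_{h-1})$, and a string $w$, let $\loss_G(w\mid q,u)$ be the loss of $G$ when it starts in state $q$, its leading head reads $w$, and head $j$ starts on the first bit of $u_jw$. If $q=q_n$, the $u_j$ are the views, and $w$ is a prefix of $S[n..n+B-1]$, then this is the actual loss of $G$ on $[n,n+|w|)$.

The next lemma is a case of Ville's inequality. It plays the role of the Kolmogorov complexity lemmas in~\cite{mhfsd,amhfsg}.

\begin{lemma}\label{lem:ville}
Let $w$ be uniform on $\{0,1\}^B$ and independent of a random tuple $u$. For every gambler $G$, state $q$, and $c\geq 0$, the probability that some prefix $w'$ of $w$ has $\loss_G(w'\mid q,u)<|w'|-c$ is at most $2^{-c}$.
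\end{lemma}

\begin{proof}
Condition on $u$. The bet on each bit of $w$ depends only on the earlier bits of $w$, so the numbers $2^{-\loss_G(w'\mid q,u)}$ sum to at most 1 over any prefix-free set. The minimal strings $w'$ satisfying the inequality form such a set, and each has $2^{-|w'|}<2^{-c}\,2^{-\loss_G(w'\mid q,u)}$.
\end{proof}

\section{Upper Bounds for Unions}\label{sec:ub}

Throughout, $t_1,\ldots,t_k$ are positive integers, $b_1,\ldots,b_m$ are nonnegative integers, and $k,m\geq 1$. Let $\Delta$ stand for any of the four predimensions.

\begin{definition}
The list $(t_1,\ldots,t_k)$ \emph{packs into} $(b_1,\ldots,b_m)$ if there is a map $g:[k]\to[m]$ with $\sum_{i:g(i)=j}t_i\leq b_j$ for every $j$. The list $(b_1,\ldots,b_m)$ \emph{replaces} $(t_1,\ldots,t_k)$ for $\Delta$ if, for all sets $X_1,\ldots,X_k$, there are sets $Y_1,\ldots,Y_m$ covering $\bigcup_iX_i$ with
\[\max_j\Delta^{(b_j+1)}(Y_j)\leq\max_i\Delta^{(t_i+1)}(X_i).\]
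\end{definition}

For oblivious gamblers, the following inequality is due to Huang, Li, Lutz, and Lutz~\cite[Theorem 7.1]{mhfsd}. Adaptivity adds no difficulty.

\begin{theorem}\label{thm:ub}
For all $t,t'\in\N$ and all sets $X,Y$,
\[\Delta^{(t+t'+1)}(X\cup Y)\leq\max\big\{\Delta^{(t+1)}(X),\Delta^{(t'+1)}(Y)\big\}.\]
Consequently, if $(t_1,\ldots,t_k)$ packs into $(b_1,\ldots,b_m)$, then the latter replaces the former for $\Delta$.
\end{theorem}

\begin{proof}
The $W$-mixture $H$ of $G_1$ and $G_2$ satisfies $r^\pm_H(S)\leq\min_jr^\pm_{G_j}(S)+1/W$ for all $S$, and $W$ is arbitrary. For the second statement, take $Y_j=\bigcup_{i:g(i)=j}X_i$.
\end{proof}

Adaptive gamblers need no additional heads when the sets are topologically separated.

\begin{observation}\label{obs:sep}
If $X$ and $Y$ have disjoint closures, then
\[\adim{(h)}(X\cup Y)=\max\big\{\adim{(h)}(X),\adim{(h)}(Y)\big\},\]
and the same holds for $\aDim{(h)}$.
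\end{observation}

\begin{proof}
By compactness, there is an $n$ such that no string of length $n$ is a prefix of both a member of $X$ and a member of $Y$. Given a gambler for each set, bet uniformly and advance all heads for $n$ steps, storing the prefix. Then simulate the appropriate gambler from its configuration at time $n$. While a simulated head is left of position $n$, the real head waits at $n$ and the stored prefix is used. This adds at most $n$ to the loss.
\end{proof}

\section{Defining Our Parity Rules}\label{sec:rules}

Our sequences are built from \emph{frames}, each divided into \emph{blocks}. A block is labeled by a vector, and its bits are linear functions of that label. Linear relations among labels therefore become parity relations among bits. In this section we define labels that satisfy any chosen collection of rules, in such a way that a rule of size $t$ is useless without $t$ suitably placed blocks.

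Fix \emph{rules} $1,\ldots,K$, where $K\geq 1$, with positive \emph{sizes} $t_1,\ldots,t_K$, and fix a radix $M\geq 4$. Let $\tau=t_1+\cdots+t_K$ and $F=M^{\tau+1}$. Each $x\in[0,F)$ has base-$M$ digits $x_0,\ldots,x_\tau$, with $x=\sum_lx_lM^l$. Rule $\kappa$ owns the digit positions
\[D_\kappa=\{t_1+\cdots+t_{\kappa-1}+1,\ldots,t_1+\cdots+t_\kappa\}.\]
No rule owns position 0.

\begin{lemma}\label{lem:labels}
For each $A\subseteq[K]$, there are a finite-dimensional $\F_2$-vector space $V_A$ and a map $v_A:[0,F)\to V_A$ with the following properties. Here $D_0=\{0,\ldots,\tau\}\setminus\bigcup_{\kappa\in A}D_\kappa$.
\begin{enumerate}
\item[(a)] If $\kappa\in A$ and $x_l\neq 0$ for all $l\in D_\kappa$, then $v_A(x)=\sum_{l\in D_\kappa}v_A(x-M^l)$.
\item[(b)] Let $x\in[0,F)$. For each $\kappa\in A\cup\{0\}$, let $C_\kappa\subseteq[0,F)$ be a set of indices, each differing from $x$ in some digit position in $D_\kappa$. If $|C_\kappa|<t_\kappa$ for all $\kappa\in A$, then $v_A(x)$ is not in the span of $\{v_A(x')\mid x'\in\bigcup_\kappa C_\kappa\}$.
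\end{enumerate}
\end{lemma}

\begin{proof}
Define the rings
\[\mathcal R_0=\F_2[z_l^{\pm1}:l\in D_0],\qquad
\mathcal R_\kappa=\F_2[z_l^{\pm1}:l\in D_\kappa]\Big/\Big(1+\sum_{l\in D_\kappa}z_l\Big)\quad(\kappa\in A).\]
For $\kappa\in A\cup\{0\}$, let $m_\kappa(x)=\prod_{l\in D_\kappa}z_l^{-x_l}\in\mathcal R_\kappa$. Let $v_A(x)=\bigotimes_\kappa m_\kappa(x)$, with the tensor product taken over $\F_2$, and let $V_A$ be the span of these $F$ vectors.

In (a), replacing $x$ by $x-M^l$ multiplies the factor $m_\kappa(x)$ by $z_l$ and changes no other factor. The claim follows because $\sum_{l\in D_\kappa}z_l=1$ in $\mathcal R_\kappa$.

For (b), we use Ostrowski's theorem that, over any field, the Newton polytope of a product of nonzero Laurent polynomials is the Minkowski sum of their Newton polytopes (see~\cite{Gao01}). The Newton polytope of $1+\sum_{l\in D_\kappa}z_l$ is a simplex of dimension $t_\kappa$. Every nonzero multiple thus has a Newton polytope of dimension $t_\kappa$, and hence has at least $t_\kappa+1$ terms.

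Let $\kappa\in A$. If $m_\kappa(x)$ were in the span of $m_\kappa(C_\kappa)$, we would obtain a multiple with at most $1+|C_\kappa|\leq t_\kappa$ terms. It would be nonzero, since the monomial for $x$ differs from all the others. This is impossible, so some linear functional $\psi_\kappa$ on $\mathcal R_\kappa$ is 1 on $m_\kappa(x)$ and 0 on $m_\kappa(C_\kappa)$. Such a functional also exists for $\kappa=0$, because distinct monomials are linearly independent in $\mathcal R_0$. Then $\bigotimes_\kappa\psi_\kappa$ is 1 on $v_A(x)$ and 0 on $v_A(x')$ for every $x'\in\bigcup_\kappa C_\kappa$.
\end{proof}

\section{Lower Bound for Adaptive Predimensions of Unions}\label{sec:lb}

We now show that the packing condition in Theorem~\ref{thm:ub} is necessary for adaptive gamblers, and that the gap is as large as possible whenever it fails.

\begin{theorem}\label{thm:lb}
Suppose that $(t_1,\ldots,t_k)$ does not pack into $(b_1,\ldots,b_m)$. Then there are countable compact sets $X_1,\ldots,X_k\subseteq\{0,1\}^\omega$, any two of which meet only in $0^\omega$, such that
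\[\aDim{(t_i+1)}(X_i)=0\quad\text{for every }i,\]
and whenever $Y_1,\ldots,Y_m$ cover $\bigcup_iX_i$,
\[\adim{(b_j+1)}(Y_j)=1\quad\text{for some }j.\]
\end{theorem}

Taking $m=1$ and $b_1=t_1+\cdots+t_k-1$, and using Theorem~\ref{thm:ub}, gives the following.

\begin{corollary}\label{cor:unstable}
For all positive integers $t_1,\ldots,t_k$ with sum $\tau$, there are sets $X_i$ with $\aDim{(t_i+1)}(X_i)=0$ whose union $X$ satisfies
\[\adim{(\tau)}(X)=1\quad\text{and}\quad\aDim{(\tau+1)}(X)=0.\]
In particular, for each $h\geq 2$, neither $\adim{(h)}$ nor $\aDim{(h)}$ is stable under finite unions.
\end{corollary}

For the last sentence, take $t_1=t_2=h-1$ and note that $2h-2\geq h$.

To prove the theorem, fix rules as in Section~\ref{sec:rules}. For each rule $\kappa$ we define a predictor $P_\kappa$, with one trailing head for each $l\in D_\kappa$. Head $l$ stands still in exactly those steps in which the leading head reads a 0 and has previously read exactly $l$ ones. The prediction is the parity of the bits that the trailing heads read in the preceding step. Thus the first few runs of zeros in the input set the lags of $P_\kappa$ permanently. Note that $P_\kappa$ depends only on $t_1,\ldots,t_\kappa$.

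A \emph{team} is a finite list of gamblers, and an \emph{assignment} is a map from the trailing heads of its members to $[K]$. An assignment \emph{serves} $A\subseteq[K]$ if, for some $\kappa\in A$, some single member has at least $t_\kappa$ of its heads assigned to $\kappa$. We state the main construction in the generality that Section~\ref{sec:char} will require.

\begin{lemma}\label{lem:main}
Let $(A_i)_{i\in J}$, with $J\subseteq\N$ finite, be subsets of $[K]$, and fix a team for which no assignment serves every $A_i$. Let $\theta\in[0,1]\cap\Q$, and let $e$ be a positive integer. Then there are an index $i\in J$ and a sequence $S$ beginning with $0^e1$ such that
\begin{enumerate}
\item $r^-_G(S)\geq(1-1/e)\theta$ for every member $G$ of the team;
\item for each $\kappa\in A_i$, the errors of $P_\kappa$ on $S$ have upper density at most $1/e$;
\item $S$ is a concatenation of frames of a common length greater than $e$, and the frames that contain a 1 have upper density at most $\theta$;
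\item $\aDim{(1)}(\{S\})=0$.
\end{enumerate}
\end{lemma}

We call $i$ the \emph{type} of $S$, and we say that the rules in $A_i$ are \emph{active} in $S$.

Informally, each head of the team either settles at a fixed lag or falls more than a frame behind. A head that settles can help with only one rule, so we can activate rules for which the team is short of heads. To make the distant heads useless, we give each frame a color different from the colors of the frames they are reading, and we encode different colors independently.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Number the trailing heads of the whole team $1,\ldots,T$. Take $M=\max\{4,e\tau\}$, and let $B>e$ be a block length, chosen below. A frame consists of $F$ blocks of length $B$. Frame 0 is the \emph{header}
\[0^e1\;0^{BM-1}1\;0^{BM^2-1}1\cdots0^{BM^\tau-1}1,\]
padded with zeros to length $FB$.

\medskip\noindent\emph{Encoding the labels.}
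A \emph{color} is an element of $\{0,1,2\}^T$. Let $V$ be a direct sum with one copy of $V_{A_i}$ for each $i\in J$ and each color $\gamma$, and write $v_{i,\gamma}(x)$ for $v_{A_i}(x)$ in that copy. Given a linear map $\phi:V\to\{0,1\}^B$ and a subspace $V'\subseteq V$, a \emph{$V'$-piece} is a substring of $ww'$, where each of $w,w'$ is a block of the header or an element of $\phi(V')$. We claim that for large $B$ there is a $\phi$ such that
\begin{equation}\label{eq:code}
\loss_G(\phi(v)\mid q,u)\geq(1-1/e)B
\end{equation}
for every member $G$, state $q$, subspace $V'$, vector $v\notin V'$, and tuple $u$ of $V'$-pieces.

Choose $\phi$ uniformly at random. A piece is specified by two endpoints and two objects, each a vector of $V'$ or the index of a header block. Since $V$ and $F$ do not depend on $B$, there are $O(B^{2T})$ ways to specify $G,q,V',v,u$. For each of them, $\phi(v)$ is uniform and independent of the restriction of $\phi$ to $V'$, so~\eqref{eq:code} fails with probability at most $2^{-B/e}$ by Lemma~\ref{lem:ville}. A union bound proves the claim. Fix such $B$ and $\phi$.

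\medskip\noindent\emph{Defining the sequence.}
Fix a periodic set of \emph{live} frame indices with density $\theta$, and give the header the color $\gamma(0)=(0,\ldots,0)$. Suppose that frames $0,\ldots,y-1$ have been defined. They determine the head positions at time $n=yFB$, and we define frame $y$ as follows.
\begin{itemize}
\item Let $\lambda_j=\lceil(n-\pi_j(n))/B\rceil$. If one of $\lambda_j-1,\lambda_j$ is a multiple of $M$ in $(0,F)$, assign head $j$ to the rule that owns the lowest nonzero digit of that number. Otherwise assign it to rule 1. Let $i(y)$ be the least $i\in J$ such that this assignment does not serve $A_i$.
\item Let $\sigma_j(y)$ be the index of the frame containing $\pi_j(n)$. Call a value \emph{forbidden} for $j$ if it equals $\gamma_j(y')$ for some $y'\in\{\sigma_j(y),\sigma_j(y)+1\}$ with $y'<y$. Let $\gamma_j(y)=\gamma_j(y-1)$ if that value is not forbidden. Otherwise let $\gamma_j(y)$ be the least value in $\{0,1,2\}$ that is not forbidden.
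\item If $y$ is live, block $x$ of frame $y$ is $\phi(v_{i(y),\gamma(y)}(x))$. Otherwise the frame is all zeros.
\end{itemize}
Regard $\lambda_j$ as a function of the time $n$. By Observation~\ref{obs:lag}, each $\min\{\lambda_j,F+1\}$ is eventually constant. These numbers determine the assignment, so $i(y)$ is eventually equal to some $i$, which we take as the type. Call a frame after the header \emph{late} if it begins after these numbers have stabilized. Property 3 is immediate.

\medskip\noindent\emph{Property 1.}
Fix a member $G$ and a block $x$ of a late live frame $y$. The view of head $j$ for this block meets only earlier blocks, at distance $\lambda_j$ or $\lambda_j-1$. Let $C\subseteq[0,x)$ index the blocks of frame $y$ that are met by views of $G$. For $x'\in C$, the lowest digit in which $x'$ and $x$ differ is the lowest nonzero digit of $x-x'$. Put $x'$ in $C_\kappa$ if that digit is owned by $\kappa\in A_i$, and in $C_0$ otherwise.

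If the view of head $j$ meets $x'\in C_\kappa$ with $\kappa\in A_i$, then $x-x'$ is the unique multiple of $M$ in $\{\lambda_j-1,\lambda_j\}$, and $j$ is assigned to $\kappa$. Since $A_i$ is not served, it follows that $|C_\kappa|<t_\kappa$. Let $V'$ be spanned by $v_{i,\gamma(y)}(C)$ and all summands of $V$ other than the one indexed by $(i,\gamma(y))$. By Lemma~\ref{lem:labels}(b), $v_{i,\gamma(y)}(x)\notin V'$.

The view of head $j$ lies within the $FB$ positions starting at $\pi_j(yFB)$. Any earlier frame it meets is therefore frame $\sigma_j(y)$ or $\sigma_j(y)+1$, whose color differs from $\gamma(y)$. Each block of such a frame is a header block, is zero, or encodes a vector from another summand. Hence all views of $G$ are $V'$-pieces. By~\eqref{eq:code}, $G$ has loss at least $(1-1/e)B$ on every block of every late live frame, which proves property 1.

\medskip\noindent\emph{Property 2.}
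After the header, head $l$ of $P_\kappa$ has lag $BM^l-1$, so $P_\kappa$ predicts that
\[S[n]=\bigoplus_{l\in D_\kappa}S[n-BM^l].\]
Let $\kappa\in A_i$, and consider a block $x$ of a late frame with $x_l\neq0$ for all $l\in D_\kappa$. The blocks $x-M^l$ belong to the same frame. The prediction is correct throughout block $x$, by Lemma~\ref{lem:labels}(a) if the frame is live and trivially otherwise. The remaining blocks form a fraction at most $t_\kappa/M\leq1/e$ of the frame.

\medskip\noindent\emph{Property 4.}
Fix a head $j$, and write $\sigma$ for $\sigma_j$. Since $\sigma(y)-\sigma(y-1)\in\{0,1\}$, the difference $y-\sigma(y)$ is nondecreasing. If it is eventually constant, then $\gamma_j(y)$ is eventually a fixed function of a fixed number of preceding values, so $\gamma_j$ is eventually periodic.

Otherwise $y-\sigma(y)\to\infty$. Call $y$ a \emph{switch} if $\gamma_j(y)\neq\gamma_j(y-1)$. For large $y$, the value $\gamma_j(y-1)$ differs from both $\gamma_j(\sigma(y-1))$ and $\gamma_j(\sigma(y-1)+1)$. So if $y$ is a switch, then
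\[\sigma(y)=\sigma(y-1)+1\quad\text{and}\quad\gamma_j(\sigma(y)+1)=\gamma_j(y-1)\neq\gamma_j(\sigma(y)),\]
which makes $\sigma(y)+1$ a switch. In other words, whenever a switch enters the moving interval $(\sigma(y)+1,y]$, another one leaves it. The number of switches in this interval is thus bounded while its length tends to infinity, so the switches have density 0.

Let $\ell$ be a common period of the live set and of all the eventually periodic $\gamma_j$. Then frame $y$ equals frame $y-\ell$ for all $y$ outside a set of density 0. The one-head predictor that stores the last $\ell FB$ bits and predicts the oldest of them therefore errs with density 0. By~\eqref{eq:bad}, its $W$-mixture $H$ with $U$ has $r^+_H(S)\leq1/W$, and $W$ is arbitrary.
\end{proof}

Property 4 lets us disregard finitely many of these sequences at no cost in heads. This turns the approximate bounds in properties 2 and 3 into exact ones.

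\begin{lemma}\label{lem:sets}
Let $X$ consist of $0^\omega$ and of sequences $S_e$ given by Lemma~\ref{lem:main} for distinct values of $e$, where the rule sizes used for each $S_e$ form an initial segment of one list $t_1,t_2,\ldots$.
\begin{enumerate}
\item[(a)] If $s\geq 0$ and every $S_e$ was constructed with $\theta\leq s$, then $\aDim{(1)}(X)\leq s$.
\item[(b)] If rule $\kappa$ is active in all but finitely many $S_e$, then $\aDim{(t_\kappa+1)}(X)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the $W$-mixture of $U$, the one-head predictor that always predicts 0, and, in case (b), $P_\kappa$. Put $s=0$ in case (b). The sequence $0^\omega$ has no bad windows. The positions of $S_e$ in bad windows have upper density at most $s+2W/e$, by property 3 in case (a), and by property 2 in case (b) whenever $\kappa$ is active. By~\eqref{eq:bad}, $r^+_H(S)\leq s+3/W$ for all but finitely many $S\in X$. By property 4 and Theorem~\ref{thm:ub} with $t'=0$, restoring the exceptions does not increase the strong predimension. Now let $W\to\infty$.
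\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Use $K=k$ rules of sizes $t_1,\ldots,t_k$, and let $A_i=\{i\}$ for $i\in[k]$. Consider teams $(G_1,\ldots,G_m)$ in which $G_j$ has $b_j$ trailing heads. If an assignment served every $A_i$, then sending each $i$ to a member with at least $t_i$ heads assigned to rule $i$ would be a packing. Hence Lemma~\ref{lem:main} applies to every such team.

List these countably many teams so that each appears infinitely often. Let $S_e$ be the sequence given by the lemma for the $e$th team, with parameter $e$ and $\theta=1$. Let $X_i$ consist of $0^\omega$ and all $S_e$ of type $i$. Since $S_e$ begins with $0^e1$, these sets are compact and meet only in $0^\omega$. Lemma~\ref{lem:sets}(b) gives $\aDim{(t_i+1)}(X_i)=0$.

Suppose that $\adim{(b_j+1)}(Y_j)<1$ for every $j$. Then there are $s<1$ and a team with $r^-_{G_j}(S)\leq s$ for all $j$ and all $S\in Y_j$. This team appears at some index $e$ with $1-1/e>s$. By property 1, $S_e$ belongs to no $Y_j$, so the $Y_j$ do not cover $\bigcup_iX_i$.
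\end{proof}

\section{A Characterization of the Predimensions of Unions}\label{sec:char}

In this section we describe every way in which adaptive predimensions can behave on the unions of finitely many sets. For $I\subseteq[k]$, write $X_I=\bigcup_{i\in I}X_i$.

\begin{theorem}\label{thm:char}
For a function $f:2^{[k]}\times\N\to[0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $X_1,\ldots,X_k\subseteq\{0,1\}^\omega$ with $\adim{(t+1)}(X_I)=f(I,t)$ for all $I$ and $t$.
\item[(ii)] There are $X_1,\ldots,X_k\subseteq\{0,1\}^\omega$ with $\aDim{(t+1)}(X_I)=f(I,t)$ for all $I$ and $t$.
\item[(iii)] For all $I,I'\subseteq[k]$ and $t,t'\in\N$,
\[f(\emptyset,t)=0,\qquad f(I,t)\leq f(I\cup I',t),\qquad f(I\cup I',t+t')\leq\max\{f(I,t),f(I',t')\}.\]
\end{enumerate}
When these hold, a single family of countable compact sets satisfies both (i) and (ii).
\end{theorem}

For example, fix a graph on $[k]$, and let $f(I,t)$ be 0 if the subgraph induced by $I$ is $t$-colorable and 1 otherwise. We obtain sets for which the predimension of $X_I$ drops from 1 to 0 exactly when the number of trailing heads reaches the chromatic number of that subgraph.

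\begin{proof}[Proof of Theorem~\ref{thm:char}]
Each of (i) and (ii) implies (iii), by monotonicity and Theorem~\ref{thm:ub}. Assume (iii). Taking $I'=\emptyset$ shows that $f$ is nonincreasing in $t$. If $f$ is identically 0, take $X_i=\{0^\omega\}$, so assume that it is not.

Enumerate $2^{[k]}\times\{1,2,\ldots\}$ as $(I_1,t_1),(I_2,t_2),\ldots$, and let rule $\kappa$ have size $t_\kappa$. A \emph{target} is a triple $(I,G,\theta)$, where $I\subseteq[k]$, $G$ is a gambler with some number $T$ of trailing heads, and $\theta$ is a rational with $0\leq\theta<f(I,T)$. List the targets so that each appears infinitely often. For the $e$th target, use the first $K=e$ rules, and define
\[J=\{i\in I\mid f(\{i\},0)>\theta\},\qquad A_i=\{\kappa\leq e\mid i\in I_\kappa\text{ and }f(I_\kappa,t_\kappa)\leq\theta\}\quad(i\in J).\]

Suppose that an assignment of the heads of $G$ serves $A_i$ for every $i\in J$. Let $\Lambda$ be the set of rules $\kappa$ that receive at least $t_\kappa$ heads and have $f(I_\kappa,t_\kappa)\leq\theta$. Then $\sum_{\kappa\in\Lambda}t_\kappa\leq T$, and $I$ is covered by the sets $I_\kappa$ with $\kappa\in\Lambda$ together with singletons $\{i\}$ satisfying $f(\{i\},0)\leq\theta$. Repeated use of (iii) gives $f(I,T)\leq\theta$, a contradiction. Thus $J$ is nonempty, and Lemma~\ref{lem:main} applies to the team consisting of $G$ alone. Let $S_e$ be the resulting sequence, and write $\theta_e=\theta$. Let $X_i$ consist of $0^\omega$ and all $S_e$ of type $i$. As before, these sets are countable and compact.

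For the lower bound, let $G$ have $t$ trailing heads. For every nonnegative rational $\theta<f(I,t)$, there are arbitrarily large $e$ with $S_e\in X_I$ and $r^-_G(S_e)\geq(1-1/e)\theta$. Hence $\adim{(t+1)}(X_I)\geq f(I,t)$.

For the upper bound, fix $t$ and a nonempty $I$. Let $X'$ consist of $0^\omega$ and those $S_e\in X_I$ with $\theta_e\leq f(I,t)$, and let $X''=X_I\setminus X'$. By Lemma~\ref{lem:sets}(a), $\aDim{(1)}(X')\leq f(I,t)$. If $t=0$, then $X''$ is empty, because an $S_e$ of type $i\in I$ has $\theta_e<f(\{i\},0)\leq f(I,0)$. If $t\geq1$, then $(I,t)=(I_\kappa,t_\kappa)$ for some $\kappa$, and this rule is active in every $S_e\in X''$ with $e\geq\kappa$. Lemma~\ref{lem:sets}(b) then gives $\aDim{(t+1)}(X'')=0$. In both cases, Theorem~\ref{thm:ub} yields $\aDim{(t+1)}(X_I)\leq f(I,t)$.
\end{proof}

\section{Lower Bound for Unions of Obliviously Predictable Sets}\label{sec:olb}

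Each sequence constructed so far is easy on its own, and the predictors for the sets rely on adaptivity to read a header. We now show that, for ordinary predimension, the lower bound depends on neither feature.

\begin{theorem}\label{thm:olb}
Suppose that $(t_1,\ldots,t_k)$ does not pack into $(b_1,\ldots,b_m)$. Then there are sets $X_1,\ldots,X_k$ of normal binary sequences, each closed under changing finitely many bits, such that
\[\odim{(t_i+1)}(X_i)=0\quad\text{for every }i,\]
and whenever $Y_1,\ldots,Y_m$ cover $\bigcup_iX_i$,
\[\adim{(b_j+1)}(Y_j)=1\quad\text{for some }j.\]
\end{theorem}

The useful lags will now grow linearly, so what matters is the \emph{relative lag} $(n-\pi_j(n))/n$. An adaptive head can move back and forth between relative lags forever, as it does in~\cite{amhfsg}, so we cannot wait for it to settle. However, it can divide its relative lag by $R$ only while $n$ grows by a factor of at least $R$. We will separate the useful relative lags so widely that the team cannot revisit all of them often enough.

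\subsection{Patterns, Frames, and Oblivious Gamblers}

Let $T=\max\{1,b_1+\cdots+b_m\}$. A \emph{pattern} is a pair $(i,N)$ with $i\in[k]$ and $N\geq4$ an integer. For each pattern, apply Lemma~\ref{lem:labels} with a single rule of size $t=t_i$, with $A=\{1\}$, and with $M=N$. This gives labels $v(x)\in V$ for $0\leq x<F=N^{t+1}$. Choose a rational $\rho>1$, and define
\[\alpha=\rho-1,\qquad\xi=\rho^F-1,\qquad R=(2N)^{2kT},\]
and the real intervals
\[Z=[\alpha,3\xi],\qquad Z'=[\alpha/R,6N\xi].\]
Both endpoints of $Z'$ are positive and tend to 0 as $\rho\to1$. Choosing $\rho$ for one pattern at a time, we can therefore ensure that $\xi\leq1/N^2$ and that the intervals $Z'$ of distinct patterns are disjoint. We suppress the pattern in this notation when it is clear.

A \emph{frame} of this pattern with real \emph{origin} $\nu$ has $F$ blocks, where block $x$ consists of the positions in $[\nu\rho^x,\nu\rho^{x+1})$. Let $B=\lfloor\alpha\nu\rfloor$. The positions
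\[p_x(a)=\lceil\rho^x(\nu+a)\rceil\qquad(0\leq a<B)\]
are distinct, and they lie in block $x$ because $p_x(a)<\rho^x(\nu+a+1)\leq\nu\rho^{x+1}$. To sample the frame, choose independent uniformly random linear functionals $\phi_0,\ldots,\phi_{B-1}$ on $V$, and put the bit $\phi_a(v(x))$ at position $p_x(a)$. All other positions are \emph{fillers} and receive independent uniform bits.

For $l\in[t]$, let $\eta_l=\rho^{-N^l}$, and let trailing head $l$ be at position $\min\{n,\lfloor\eta_ln\rfloor+2\}$ at time $n$. Since $\eta_l$ is rational, these movements are eventually periodic, so they can be made obliviously. By remembering the last three positions read by each head, a predictor with these heads can guess
\[S[n]=\bigoplus_{l=1}^tS\big[\lfloor\eta_ln\rfloor+c_l\big]\]
for all large $n$, where $c\in\{0,1\}^t$ is fixed. Let $H_{i,N}$ be the $N$-mixture of $U$ and these $2^t$ predictors. It is oblivious and has $t_i$ trailing heads. Define
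\[X_i=\big\{S\;\big|\;S\text{ is normal and }r^-_{H_{i,N}}(S)\leq9t_i/N\text{ for all }N\geq4\big\}.\]
Then $\odim{(t_i+1)}(X_i)=0$. Changing finitely many bits preserves normality and affects the loss of $H_{i,N}$ on only finitely many windows, on each of which the loss is finite. So $X_i$ is closed under such changes.

\subsection{Defeating a Team}

Fix a team whose members have $b_1,\ldots,b_m$ trailing heads. As in the proof of Theorem~\ref{thm:lb}, it suffices to find $S\in\bigcup_iX_i$ with $r^-_G(S)\geq1$ for every member $G$.

We construct $S$ randomly, in \emph{stages}. Each stage is associated with a tuple $(N_1,\ldots,N_k)$ of integers at least 4, and every tuple is used infinitely often. A stage begins with a \emph{padding block} of uniform bits. This block at least doubles the length of the sequence, bringing it to some $n$ with
\begin{equation}\label{eq:large}
\alpha n\geq2\sqrt n\geq10
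\end{equation}
for each of the patterns $(i,N_i)$. Then~\eqref{eq:large} holds for the rest of the stage, which consists of \emph{attempts}.

An attempt beginning at position $n_0$ selects the least $i$ such that every member has fewer than $t_i$ heads with relative lag in the interval $Z'$ of $(i,N_i)$. Such an $i$ exists, since otherwise the disjointness of these intervals would give a packing. With $N=N_i$, the attempt samples independent frames of pattern $(i,N)$ with origins $n_0,n_0\rho^F,n_0\rho^{2F},\ldots$, and it writes them one block at a time. After each block, it checks the following.
\begin{itemize}
\item If the block ends a frame and the next origin is at least $Nn_0$, the attempt is \emph{complete} and the stage ends.
\item Otherwise, if some member now has at least $t_i$ heads with relative lag in $Z$, the attempt \emph{fails}. Any remainder of the frame is discarded, and a new attempt begins at the current position.
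\end{itemize}
Every attempt ends by position $2Nn_0$. At the start of each block that it writes, every member has fewer than $t_i$ heads with relative lag in $Z$.

\begin{lemma}\label{lem:stages}
Every stage ends. Moreover, there is an $i$ such that, for every $N\geq4$, infinitely many attempts with pattern $(i,N)$ are complete.
\end{lemma}

\begin{proof}
Suppose that an attempt begins at $n_0$ and fails at $n$. Then some head has relative lag in $Z$ at time $n$ and outside $Z'$ at time $n_0$. Charge the failure to that head. Lags never decrease and $n\leq2Nn_0$, so its relative lag at time $n_0$ was at most $6N\xi$, and hence was less than $\alpha/R$. Its lag was thus less than $\alpha n_0/R$ at time $n_0$ and at least $\alpha n_0$ at time $n$. If the same head is charged for a later attempt with the same pattern, beginning at $n_0'$, then $\alpha n_0<\alpha n_0'/R$, so $n_0'>Rn_0$.

Now suppose that consecutive failed attempts in one stage increase the logarithm of the position by a total of $L$. At most $T(1+L/\log R_i)$ of them have pattern $(i,N_i)$, where $R_i=(2N_i)^{2kT}$, and each of these contributes at most $\log(2N_i)$. Therefore
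\[L\leq\sum_{i=1}^kT\Big(1+\frac L{\log R_i}\Big)\log(2N_i)=T\sum_{i=1}^k\log(2N_i)+\frac L2.\]
So $L$ is bounded. Every attempt writes at least one bit, so the stage ends.

If the second statement were false, then for each $i$ some pattern $(i,N_i)$ would be completed only finitely often. But each of the infinitely many stages for $(N_1,\ldots,N_k)$ completes one of these patterns.
\end{proof}

\begin{lemma}\label{lem:win}
If infinitely many attempts with pattern $(i,N)$ are complete, then $r^-_{H_{i,N}}(S)\leq9t_i/N$.
\end{lemma}

\begin{proof}
Let $t=t_i$, and consider a complete attempt occupying $[n_0,n_1)$, with $n_0$ large. We count the positions below $n_1$ that lie in bad windows. Implied constants depend only on the pattern, as does the number of blocks in the attempt.

There are at most $n_1/N$ positions below $n_0$. In each frame, at most a $t/N$ fraction of the blocks have a zero among the digits $x_1,\ldots,x_t$. Up to rounding, block lengths within a frame differ by a factor of at most $1+\xi\leq2$. These blocks therefore contain at most $2tn_1/N+O(1)$ positions in all.

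Consider any other block $x$. By Lemma~\ref{lem:labels}(a), $S[p_x(a)]=\bigoplus_lS[p_{x-N^l}(a)]$. Both $p_{x-N^l}(a)$ and $\eta_lp_x(a)$ exceed $\eta_l\rho^x(\nu+a)$ by an amount in $[0,1)$, so
\[c_l(a):=p_{x-N^l}(a)-\lfloor\eta_lp_x(a)\rfloor\in\{0,1\}.\]
Thus the predictor indexed by $c(a)$ is correct at $p_x(a)$. We can write
\[c_l(a)=\big(p_{x-N^l}(a)-a\big)-\big(p_x(a)-a\big)+\big\lceil(1-\eta_l)p_x(a)\big\rceil.\]
Each of the three bracketed expressions is a nondecreasing integer function of $a$. Since $\rho^x\leq1+\xi$ and $1-\eta_l\leq\xi/(1+\xi)$, each increases by at most $\xi B+2$ in total. Hence $c(a)$ changes at most $3t(\xi B+2)$ times. The block also contains at most $\xi B+3$ fillers. A window inside the block with no filler and no change of $c(a)$ is not bad. So at most $4t\xi NB+O(1)\leq4tB/N+O(1)$ positions of the block lie in bad windows, and these blocks contribute at most $4tn_1/N+O(1)$ in all.

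Since $\log(2^t+1)\leq t+1$, inequality~\eqref{eq:bad} bounds the loss on $[0,n_1)$ by $(7t+2)n_1/N+O(1)$, and $7t+2\leq9t$.
\end{proof}

\begin{lemma}\label{lem:lose}
With probability 1, $S$ is normal and $r^-_G(S)\geq1$ for every member $G$.
\end{lemma}

\begin{proof}
Condition on the construction up to the start of a frame with pattern $(i,N)$ and origin $\nu$, and sample the entire frame. Consider its block $x$, which starts at $n=\lceil\nu\rho^x\rceil$ and has length at most $\alpha n+1$. We have
\[\nu>\frac{n-1}{1+\xi}\geq n-\xi n-1.\]
Using $\xi\leq1/16$ and~\eqref{eq:large}, every block of the frame has length at least $\alpha\nu-1\geq(\alpha n+1)/2$.

Fix a member $G$, a state, and positions in $[0,n]$ for its trailing heads, such that fewer than $t_i$ of the relative lags are in $Z$. Consider the resulting views for block $x$.
\begin{itemize}
\item If a relative lag exceeds $3\xi$, the view ends before $n-3\xi n+\alpha n+1\leq n-\xi n-1<\nu$, so it misses the frame.
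\item If a relative lag is less than $\alpha$, the view meets no blocks of the frame except possibly $x-1$ and $x-2$. These differ from $x$ in digit 0.
\item Every other view meets at most three consecutive blocks of the frame, at most one of which agrees with $x$ in digit 0.
\end{itemize}
Among the blocks of the frame met by the views, let $C_0$ index those that differ from $x$ in digit 0, and let $C_1$ index the rest. Then $|C_1|<t_i$, so $v(x)$ is outside the span of $v(C_0\cup C_1)$ by Lemma~\ref{lem:labels}(b). It follows that block $x$ is uniform and independent of the views.

Apply Lemma~\ref{lem:ville} with $c=(T+3)\log(n+1)$, and take a union bound over the $O((n+1)^T)$ choices above. Except with probability $O((n+1)^{-3})$, all of these choices give loss at least $|I|-c$ on every initial segment $I$ of the block. If the block is written, the actual configuration of each member is one of the choices. The same estimate holds for a padding block, which we count as a frame of its own.

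Summing over its blocks, a frame that starts at position $n'$ contains an exceptional block with probability $O((n'+1)^{-2})$. At most one frame starts at each position, so by the Borel--Cantelli lemma there are almost surely only finitely many exceptional blocks. By~\eqref{eq:large}, a block that starts at $n$ has length at least $\sqrt n$, so $O(\sqrt n)$ written blocks start below $n$. Hence, almost surely,
\[\loss_G([0,n))\geq n-O(\sqrt n\log n).\]

The same argument applies to each of the countably many one-head gamblers, which have no views. So $S$ almost surely has finite-state dimension 1, which is equivalent to normality~\cite{SS72,BHV05}.
\end{proof}

By Lemmas~\ref{lem:stages},~\ref{lem:win}, and~\ref{lem:lose}, almost every outcome $S$ belongs to some $X_i$ and has $r^-_G(S)\geq1$ for every member $G$. This proves Theorem~\ref{thm:olb}. We can now settle the replacement question for all four predimensions.

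\begin{corollary}\label{cor:pack}
For each of the four predimensions, $(b_1,\ldots,b_m)$ replaces $(t_1,\ldots,t_k)$ if and only if $(t_1,\ldots,t_k)$ packs into $(b_1,\ldots,b_m)$.
\end{corollary}

\begin{proof}
Packing suffices by Theorem~\ref{thm:ub}. Suppose that there is no packing. Theorem~\ref{thm:lb} handles the two adaptive predimensions, and Theorem~\ref{thm:olb} handles ordinary oblivious predimension. For oblivious strong predimension, fix $N>9\max_it_i$, and let
\[X_i'=\{S\mid r^+_{H_{i,N}}(S)\leq9t_i/N\},\]
so that $\oDim{(t_i+1)}(X_i')<1$.

In an oblivious team, each relative lag converges to a limit independent of the input, because the movements are eventually periodic. As there is no packing, for some $i$ every member has fewer than $t_i$ of these limits in the interval $Z'$ of $(i,N)$. From some time on, the failure condition for this pattern never holds. Begin with a sufficiently long padding block, and then write frames of pattern $(i,N)$ forever. The proof of Lemma~\ref{lem:lose} applies unchanged. The count in Lemma~\ref{lem:win} bounds the loss of $H_{i,N}$ at each frame end $n_1$ by $(7t_i+1)n_1/N+O(\log n_1)$, since there are now $O(\log n_1)$ blocks and the padding has fixed length. The ratio of consecutive frame ends tends to $1+\xi\leq17/16$, so $S\in X_i'$. Hence every cover of $\bigcup_iX_i'$ has $\oDim{(b_j+1)}(Y_j)=1$ for some $j$.
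\end{proof}

\section{Conclusion}\label{sec:conc}

Adaptivity restores stability for sets with disjoint closures, but in the worst case it saves no heads at all when gamblers are combined. Three questions remain. First, can Theorems~\ref{thm:lb} and~\ref{thm:olb} be merged, so that the parts have oblivious \emph{strong} predimension 0 while the lower bound still holds against adaptive gamblers? Our proof of Theorem~\ref{thm:olb} does not give this, because it may change patterns for long stretches. Second, both constructions use the fact that lags never decrease. Do unions become cheaper if a trailing head may advance two positions in one step? Third, do the conditions of Theorem~\ref{thm:char} also characterize the oblivious predimensions of unions?

\begin{thebibliography}{99}

\bibitem{AHLM07}
Athreya, K.B., Hitchcock, J.M., Lutz, J.H., Mayordomo, E.: Effective strong dimension in algorithmic information and computational complexity. SIAM Journal on Computing \textbf{37}(3), 671--705 (2007)

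\bibitem{BB75}
Blum, L., Blum, M.: Toward a mathematical theory of inductive inference. Information and Control \textbf{28}(2), 125--155 (1975)

\bibitem{BHV05}
Bourke, C., Hitchcock, J.M., Vinodchandran, N.V.: Entropy rates and finite-state dimension. Theoretical Computer Science \textbf{349}(3), 392--406 (2005)

\bibitem{amhfsg}
Cruz, J., Glashausser, S., Li, X., Lutz, N.: Adaptive multi-head finite-state gamblers (2026), arXiv:2603.16034

\bibitem{onehead}
Cruz, J., Glashausser, S., Lutz, N.: One adaptive trailing head can outperform many oblivious trailing heads (2026), arXiv:2606.00127

\bibitem{DLLM04}
Dai, J.J., Lathrop, J.I., Lutz, J.H., Mayordomo, E.: Finite-state dimension. Theoretical Computer Science \textbf{310}, 1--33 (2004)

\bibitem{Gao01}
Gao, S.: Absolute irreducibility of polynomials via Newton polytopes. Journal of Algebra \textbf{237}(2), 501--520 (2001)

\bibitem{mhfsd}
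Huang, X., Li, X., Lutz, J.H., Lutz, N.: Multi-head finite-state dimension. In: MFCS 2026. LIPIcs, vol.~386, article 59 (2026). Theorem numbers refer to arXiv:2509.22912

\bibitem{Led78}
Ledrappier, F.: Un champ markovien peut \^etre d'entropie nulle et m\'elangeant. Comptes Rendus de l'Acad\'emie des Sciences de Paris, S\'erie A \textbf{287}, 561--563 (1978)

\bibitem{SS72}
Schnorr, C.P., Stimm, H.: Endliche Automaten und Zufallsfolgen. Acta Informatica \textbf{1}, 345--359 (1972)

\bibitem{Smi82}
Smith, C.H.: The power of pluralism for automatic program synthesis. Journal of the ACM \textbf{29}(4), 1144--1165 (1982)

\bibitem{YR78}
Yao, A.C., Rivest, R.L.: $k+1$ heads are better than $k$. Journal of the ACM \textbf{25}(2), 337--340 (1978)

\end{thebibliography}

\end{document}
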